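# The Price of a Reliable Label in Zero-Delay Joint Source-Channel Coding: A High-SNR Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar sample is sent in one use of a Gaussian channel, and the receiver must both reconstruct it and recover a binary label. We determine how much distortion the label costs at high signal-to-noise ratio $S$, over all encoders. We assume a strongly log-concave source whose log-density has bounded curvature, classes that are finite unions of intervals, and an error target with $\ln S\ll\ln(1/P_e)\ll S$. With $b^2=2\ln(1/P_e)/S$, the least mean squared error is $(d_0+Kb^{2/3}+o(b^{2/3}))/S$, and we give formulas for $d_0$ and $K$. For a threshold label, $K>0$ unless the two tails below the density level of the threshold are mirror images. When $K>0$, attaining this law takes at least order $b^{-1/3}$ decision intervals, and a threshold classifier loses a constant factor. For anomaly detection by a density level set, with distortion counted on all samples, $K=0$ and the price is linear in $b$, up to $O((\ln S/S)^{1/3})$. For asymmetric sources in this family, a term of exactly that order is present even without a label.

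**Index Terms.** Zero-delay coding, classification, anomaly detection, companding, high-resolution theory.

## I. Introduction

Zero-delay joint source-channel coding maps each source sample directly to a channel symbol. For a Gaussian source on an additive white Gaussian noise (AWGN) channel, a linear map is optimal [1]. For other sources, Akyol et al. [2] gave optimality conditions and a design algorithm, and Tridenski, Zamir and Ingber [3] gave high-SNR lower bounds based on Rényi divergence.

A receiver may also have to make a decision about the sample. This has been studied for quantization followed by classification [4], [5] and for compression followed by anomaly detection (AD) [6]. For long block codes, protecting one piece of information better than the rest is the subject of unequal error protection [7].

Enttsel, Wang, Mangia, Rovatti and Gündüz [8] posed the zero-delay version as the distortion-classification-power (DCP) problem. They designed piecewise linear encoders for a Gaussian source and two labels: the sign, and the indicator of the tails. Both designs open one gap at each class boundary. They give no converse for unrestricted encoders and leave other sources open.

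This work asks whether one gap per boundary remains the right design, and whether the two tasks are equally expensive, when the source is skewed. For the sources and the high-SNR regime of Section II, both answers are negative. Threshold classification costs the cube root of the error exponent unless the tails are mirror images. AD costs its square root, apart from a term of an order that is present even without a label. We obtain both constants, with converses for all measurable encoders, decoders and classifiers.

The mechanism is as follows. An encoder saves power by sending likely samples at small amplitudes, so it should sort samples by their density. Each amplitude is available with two signs, in equal amounts. The two flanks of a skewed density, however, supply unequal amounts at each level. If they belong to different classes, one class must borrow room on the other's half-line, and the classes alternate in stripes. Stripes of width $\ell$ cost order $\ell^2$ in imperfect sorting and order $b/\ell$ in guard gaps. The best balance is $b^{2/3}$.

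The same balance governs the one-dimensional microstructures studied by Müller [9] and Alberti and Müller [10], and the sawtooth calculation below is a variant of theirs. The construction uses the classical cube-root companding measure [11]. The main new step is to show that every near-optimal code must solve this pattern problem. The proofs are in Appendices A and B.

## II. Problem setup

The source $X$ has density $f=e^{-\Psi}$, where $\Psi\in C^1(\mathbb R)$ and

$$0<k_1\le\frac{\Psi'(x)-\Psi'(x')}{x-x'}\le k_2<\infty\qquad(x\ne x').\tag{1}$$

This family contains the Gaussian, two-piece normal and skew-normal laws. We place the mode at $0$. The label is $C=\mathbf 1_I(X)$, where $I$ is a finite union of intervals and both classes have positive probability.

The channel input is $Y=g(X)$ and the output is $W=Y+\sigma Z$. Here $Z$ is standard normal and independent of $X$, and $\sigma=S^{-1/2}$. With the power normalized to one, the problem of [8] is

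$$D^\star(S,P_e)=\inf\big\{\mathbb E(X-h(W))^2:\ \mathbb EY^2\le1,\ \Pr\{\gamma(W)\ne C\}\le P_e\big\},\tag{DCP}$$

over all measurable $g,h,\gamma$. We write $D$ for the distortion of a given scheme. Taking $P_e=1$ removes the label.

Put $b=\sqrt{2\ln(1/P_e)/S}$, so that $b^2/2$ is the error exponent. Our main regime is

$$S\to\infty,\qquad \frac{\ln(1/P_e)}{\ln S}\to\infty,\qquad b\to0.\tag{2}$$

The standard normal density and tail function are $\phi$ and $Q$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f$, $I$ and parameters that are declared fixed.

## III. Binary classification

### A. Preliminaries

For $r\ge0$, let $[x_-(r),x_+(r)]$ be the superlevel set of $f$ of length $2r$. We call $r$ the *radius* of its endpoints and write $\rho(x_\pm(r))=r$. Define

$$f_*(r)=f(x_\pm(r)),\qquad \psi=-(\ln f_*)',\qquad m_\pm=|x_\pm'|.$$

Then $m_++m_-=2$, and $\rho=\rho(X)$ has density $2f_*$. The supply of class $c$ at radius $r$, and the smaller of the two supplies, are

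$$m_c(r)=\sum_{\pm}m_\pm(r)\,\mathbf 1\{x_\pm(r)\text{ has class }c\},\qquad m=\min(m_0,m_1).\tag{3}$$

Thus $m(r)/2$ is the conditional error probability of guessing the label from the likelihood $f(X)$ alone. Finally, put

$$\chi(m)=\frac{m(1-m)^2}{2-m},\qquad 0\le m\le1.$$

### B. Main results

The first result fixes the amplitude $u(r)$ at which samples of radius $r$ should be sent.

**Lemma 1 (Compander).** *There is a unique pair consisting of a number $d_0>0$ and a function $u\in C^1[0,\infty)$ such that $u(0)=0$, $u'\asymp1$, $\mathbb E\,u(\rho)^2=1$ and*

$$M(r):=\frac{f_*(r)}{u'(r)^3}=d_0\int_r^\infty u(t)f_*(t)\,dt.\tag{4}$$

If $f_*=\phi$, then $u(r)=r$, $d_0=1$ and $M=\phi$. In general, $u$ is obtained by iterating a contraction.

**Theorem 1 (Cube-root law).** *Under the assumptions of Section II, in regime (2),*

$$S\,D^\star(S,P_e)=d_0+(K+o(1))\,b^{2/3},\tag{5}$$

*where*

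$$K=\mathbb E\left[\left(\frac{6\,d_0\,u(\rho)\,\psi(\rho)\,\chi(m(\rho))}{u'(\rho)^5}\right)^{1/3}\right].\tag{6}$$

The constant vanishes exactly when, at almost every likelihood level, the label is either determined or a fair coin.

For a threshold label $C=\mathbf 1\{X>x_0\}$, the two flanks have different classes at all radii above $\rho(x_0)$. Hence $K=0$ if and only if $m_+=m_-$ there, that is, the two tails of $f$ below the level $f(x_0)$ are mirror images. The tails of a non-Gaussian skew-normal law decay at different rates, so it has $K>0$ for every threshold.

The optimal classifier for the sign design of [8] is a threshold. When $K>0$, a threshold does not even attain the leading term of (5).

**Corollary 1 (Classifier).** *Assume $K>0$ and regime (2). Consider feasible schemes with $SD\to d_0$, and let $N$ be the number of decision intervals of $\gamma$. Then, for large $S$,*

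$$SD-d_0\gtrsim N^{-2}.$$

*Consequently, schemes attaining (5) have $N\gtrsim b^{-1/3}$, and feasible schemes with bounded $N$ have $\liminf SD>d_0$.*

The method also applies without a label, because small distortion itself forces the receiver to tell the two flanks apart.

**Proposition 1 (No label).** *Assume (1) and let $S\to\infty$. If $f$ is even, then $SD^\star(S,1)=d_0+O(S^{-1/2})$. Otherwise,*

$$SD^\star(S,1)-d_0\asymp(\ln S/S)^{1/3},$$

*and schemes with monotone decoders have $\liminf SD>d_0$.*

The arXiv version of [2] treats the restriction to monotone decoders as harmless. Proposition 1 shows that it causes a loss for these asymmetric sources.

## IV. Anomaly detection

### A. Preliminaries

Following [8], the normal samples form the density superlevel set of a given probability $\theta\in(0,1)$. The label is therefore $C=\mathbf 1\{\rho(X)>t\}$, where $\Pr\{\rho\le t\}=\theta$. We assume no contamination and count distortion on all samples, as in (DCP). This differs from the sign-only design in [8, Proposition 1], which does not reconstruct anomalies.

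The likelihood determines this label, so $K=0$ however skewed the source is.

We treat all labels with $K=0$ together. For such a label, $m_1$ is a step function with values in $\{0,1,2\}$. Let it jump by $\pm\nu_i$ at the finitely many radii $t_i>0$, and set

$$L=4M(0)\,\mathbf 1\{m_1(0^+)=1\}+4\sum_i\nu_iM(t_i).\tag{7}$$

### B. Main results

**Theorem 2 (Square-root law).** *Under the assumptions of Section II, suppose $K=0$. In regime (2),*

$$(L-o(1))\,b\le SD^\star(S,P_e)-d_0\le(L+o(1))\,b+O\big((\ln S/S)^{1/3}\big).\tag{8}$$

*The last term can be dropped if $f$ is even. For AD, $L=8M(t)$.*

For an asymmetric source, the last term cannot be removed, by Proposition 1. It is negligible once $\ln(1/P_e)\gg S^{1/3}(\ln S)^{2/3}$.

For the standard Gaussian source, the sign label has $L=4\phi(0)$ and AD has $L=8\phi(t)$. In these two cases our construction reduces to piecewise linear encoders of the form used in [8]. Those forms are therefore optimal among all encoders, through the term of order $b$, in regime (2).

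## V. Numerical results

Keep the half-Gaussian classes and the sign label of [8], but give the classes weights $p\le1/2$ and $1-p$, scaled so that the density stays continuous:

$$f(x)=\phi\Big(\frac{x}{2p}\Big)\quad(x>0),\qquad f(x)=\phi\Big(\frac{x}{2-2p}\Big)\quad(x\le0).$$

Here $f_*=\phi$, $d_0=1$ and $m=2p$. Formula (6) becomes

$$K=\frac{\Gamma(5/6)}{\sqrt\pi}\left(\frac{12\,p\,(1-2p)^2}{1-p}\right)^{1/3}.\tag{9}$$

Table I evaluates (9). It also lists $\operatorname{Var}X=1+(3-8/\pi)(1-2p)^2$, which is the limit of $SD$ for centred linear coding and should be compared with $d_0=1$.

| $p$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $K$ | 0.509 | 0.604 | 0.653 | 0.597 | 0.436 | 0 |
| $\operatorname{Var}X$ | 1.367 | 1.290 | 1.163 | 1.073 | 1.018 | 1 |

*Table I. Two-piece normal source with the sign label.*

The balanced source of [8] is the only member of this family with $K=0$.

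The stripes have period $(36b/(r^2\chi))^{1/3}$ at radius $r$. For $p=0.2$ and $r=1$ this equals $(400b)^{1/3}$. Many stripes therefore appear only at very high SNR, and we make no claim that (5) is accurate at moderate SNR.

## VI. Conclusion

For sources satisfying (1), in regime (2), the price of a label is governed by its relation to the likelihood of the sample. Labels that are determined or balanced at every likelihood level need only a bounded number of class gaps. All others require a growing number of stripes and obey a cube-root law. The exact trade-off at a fixed positive exponent remains open, as do the sharp constants for polynomially small $P_e$ and in Proposition 1.

## Appendix A

### Proof of Lemma 1

By (1), $\Psi(x)-\Psi(0)\asymp x^2$ and $|\Psi'(x)|\asymp|x|$, so $|x_\pm(r)|\asymp r$. Differentiating $\Psi(x_+)=\Psi(x_-)$ and $x_+-x_-=2r$ gives the continuous functions

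$$m_\pm=\frac{2|\Psi'(x_\mp)|}{|\Psi'(x_+)|+|\Psi'(x_-)|}\asymp1,\qquad \psi=m_+\Psi'(x_+)\asymp r\qquad(r>0).$$

The continuous functions $v(r)\asymp r$ on $(0,\infty)$ form a complete space under Thompson's metric $\sup|\ln(v_1/v_2)|$. Define

$$(\mathcal Tv)(r)=\int_0^r\Big(f_*(t)\Big/\int_t^\infty vf_*\Big)^{1/3}dt.$$

Since $f_*(t)=\int_t^\infty\psi f_*$, the integrand is $\asymp1$. Thus $\mathcal T$ preserves the space, and it contracts distances by the factor $1/3$.

Let $v$ be its fixed point and put $k^2=\mathbb Ev(\rho)^2$. Then $u=v/k$ and $d_0=k^4$ satisfy the lemma. Conversely, every solution gives a fixed point $d_0^{1/4}u$, which proves uniqueness. ∎

### Two auxiliary lemmas

A channel point $w$ has radius $R=u^{-1}(|w|)$. Put

$$\mu(w)=M(R),\qquad q_0(w)=\frac{f_*(R)}{u'(R)},\qquad \omega=\tfrac23d_0uu'\psi.$$

The function $q_0$ is a probability density. From $M'=-d_0uf_*$ we get $(\ln\mu)'(w)=-d_0w\,u'(R)^2$, so $\ln\mu(0)-\ln\mu(w)\asymp w^2$. Integration by parts and substitution in (6) give

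$$\int_{\mathbb R}\mu=\mathbb E\,u'(\rho)^{-2}=2\int_0^\infty Mu'=d_0,\qquad K=\int_0^\infty\big(72\,\omega f_*M^2\chi(m)\big)^{1/3}dr.\tag{10}$$

Let $A(x,w)=\ln(\mu(w)/f(x))$. Let $s(x,w)$ be $e^{A/3}$ clipped to the interval $[\tfrac12\inf(1/u'),\,2\sup(1/u')]$. Define

$$H=s^2(3+2A-6\ln s),\qquad \Lambda(x,w)=H+d_0w^2-3u'(\rho)^{-2}-d_0u(\rho)^2.\tag{11}$$

We have $dH/dA=2s^2$, and $\Lambda=0$ when $R=\rho$. Hence

$$\Lambda(x,w)=\int_\rho^R2d_0u(t)u'(t)\big[1-s(x,u(t))^2u'(t)^2\big]\,dt.\tag{12}$$

Before clipping, $s(x,u(t))u'(t)=(f_*(t)/f_*(\rho))^{1/3}$, and clipping does not affect values in $[1/2,2]$. The integrand in (12) therefore has three properties:

- It has the sign of $t-\rho$.
- Its modulus is nondecreasing as $\rho$ moves away from $t$.
- Its modulus is $(2+o(1))\omega(t)|t-\rho|$ as $\rho\to t$, uniformly for $t$ in compact subsets of $(0,\infty)$.

In particular, $\Lambda\ge0$. It is bounded away from zero when $\rho$ is bounded and $|R-\rho|$ is bounded away from zero. Thus $\mathbb E\Lambda=\mathbb E\Lambda(X,W)$ measures imperfect sorting.

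The next lemma is a weighted form of the change of measure behind Shannon's lower bound.

**Lemma 2 (Distortion bound).** *If $\mathbb EY^2\le1$ and $SD\le d_0+1$, then for every Borel set $B$,*

$$SD\ge d_0+\mathbb E\Lambda+2\int_B\mu-O\Big(\sigma+\mathbb E\big[(1+X^2+Z^2)\mathbf 1_B(W)\big]\Big).\tag{13}$$

*If moreover $S\to\infty$ and $SD\to d_0$, then $\mathbb E\Lambda\to0$, $R-\rho\to0$ in probability, and the density $q$ of $W$ satisfies $\|q-q_0\|_1\to0$.*

*Proof.* Put $V=(X-h(W))/\sigma$ and $\hat s=s(h(W),W)$. Evaluate $A$, $s$ and $H$ at $(X,W)$, and set

$$T=A-3\ln\hat s+\frac{Z^2}2-\frac{V^2}{2\hat s^2},\qquad \hat H=\hat s^2(2+Z^2+2A-6\ln\hat s).$$

The joint density of $(X,W)$, multiplied by $\hat s^2e^T$, equals

$$\frac{\mu(w)}{\sigma\hat s}\,\phi\Big(\frac{x-h(w)}{\sigma\hat s}\Big).$$

Since $\hat s$ depends only on $w$, integration over $x$ gives $\mathbb E[e^T\mid W]=\mu/(\hat s^2q)$. Also $2\hat s^2(1+T)=\hat H-V^2$. With $G=\{W\notin B\}$, it follows that

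$$SD\ge\mathbb E[V^2\mathbf 1_G]=\mathbb E[\hat H\mathbf 1_G]-2\int_{B^c}\mu+2\,\mathbb E\big[\hat s^2(e^T-1-T)\mathbf 1_G\big].\tag{14}$$

The last term is nonnegative, and $\hat H$ is bounded above by $O(1+X^2+Z^2)$. By (10) and (11),

$$\mathbb EH\ge\mathbb E\Lambda+3d_0-d_0\sigma^2.$$

So (13) follows once we show that $\mathbb E\hat H=\mathbb EH+O(\sigma)$.

Let $\delta=|\Psi(h(W))-\Psi(X)|\lesssim\sigma|VX|+\sigma^2V^2$. Then

$$|\hat s-s|\lesssim\min(1,\delta)\lesssim\sigma|V|(1+|X|).$$

If $\hat s\ne s$, the two are not clipped at the same endpoint, so $|A|\lesssim1+\delta$. Therefore

$$|\hat H-H-(Z^2-1)s^2|\lesssim(1+Z^2)\min(1,\delta)+\delta.$$

This has mean $O(\sigma)$, by Cauchy–Schwarz and $\mathbb EV^2\le d_0+1$.

Wherever $s(x,w)$ is unclipped, $|w|\lesssim1+|x|$. Hence $s(x,\cdot)$ has Lipschitz constant $O(1+|x|)$. Since $\mathbb E[(Z^2-1)s(X,Y)^2]=0$, we get $\mathbb E[(Z^2-1)s(X,W)^2]=O(\sigma)$. This proves (13).

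Now let $SD\to d_0$, take $B=\emptyset$, and keep the last term of (14). Both $\mathbb E\Lambda$ and $\mathbb E(e^T-1-T)$ tend to zero. The first limit gives $R-\rho\to0$, and then $\hat s\,u'(R)\to1$, in probability. The second limit and conditional Jensen give $\mu/(\hat s^2q)\to1$ in probability. As $q_0=\mu\,u'(R)^2$, we conclude that

$$\|q-q_0\|_1=2\,\mathbb E\big(1-q_0(W)/q(W)\big)_+\to0.\qquad∎$$

Consider a classifier $\bar\gamma$ that changes value on a locally finite set of *switches* $w_j$, with radii $r_j$. Let $n_c(r)\in\{0,1,2\}$ count the points $\pm u(r)$ that it assigns to class $c$. Put

$$U_c(r)=\Pr\{C=c,\,R\le r\}-\Pr\{C=c,\,\rho\le r\}.$$

**Lemma 3 (Stripes).** *Suppose that $S\to\infty$, $\mathbb EY^2\le1$, $SD\to d_0$ and $\Pr\{\bar\gamma(W)\ne C\}\to0$. Then*

$$\sup_r|U_c(r)|\to0,\qquad U_c'=f_*(n_c-m_c)+\xi_c\quad\text{with}\quad\|\xi_c\|_1\to0.\tag{15}$$

*For each $K'<K$ there is a compact set $\mathcal J\subset(0,\infty)$, independent of the schemes, such that for every positive sequence $\beta\to0$, eventually*

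$$\mathbb E\Lambda+4\beta\sum_{r_j\in\mathcal J}M(r_j)\ge K'\beta^{2/3}.\tag{16}$$

*Proof.* The pair $(C,\rho)$ has the bounded density $f_*m_c$. If $W$ had density $q_0$, the pair $(\bar\gamma(W),R)$ would have density $f_*n_c$. So (15) follows from Lemma 2.

For (16), assume $K>0$ and fix a small $\delta>0$. Let $\mathcal J$ be a finite union of disjoint compact intervals that carries all but $\delta$ of the integral for $K$ in (10). Choose them so that, on each one, the $m_c$ are continuous, $0<m<1$, and $f_*,\omega,M,m,1-m$ vary by a factor of at most $1+\delta$.

*Sorting cost.* Fix $t\in\mathcal J$. One of the events $\{C=c,\ R\le t<\rho\}$ and $\{C=c,\ \rho\le t<R\}$ has probability at least $|U_c(t)|$. Its contribution at $t$ to the mean of (12) is smallest when this probability occupies the values of $\rho$ closest to $t$. These fill an interval of length $(1+o(1))|U_c|/(f_*m_c)$. Integrating $2\omega|t-\rho|$ over it, and then over $t$, gives

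$$\mathbb E\Lambda\ge(1-o(1))\int_{\mathcal J}\frac{\omega}{f_*}\Big(\frac{U_0^2}{m_0}+\frac{U_1^2}{m_1}\Big)dt.\tag{17}$$

Work in one component of $\mathcal J$, and name the classes so that $m_1=m$ there. Cut it at the switch radii into intervals $J$. On each of them, $n=n_1$ is constant.

Put $\zeta=(\|\xi_0\|_1+\|\xi_1\|_1)^{1/2}$. Discard those $J$ for which $\int_J(|\xi_0|+|\xi_1|)>\zeta|J|$. Their total length is at most $\zeta\to0$.

On a remaining $J$, the function $U_c$ is within $\zeta|J|$ of a monotone function whose slope has modulus $f_*|n-m|$. This modulus is bounded away from zero. A monotone function with slope at least $k$ in modulus has square integral at least $k^2|J|^3/12$. Hence, for large $S$, the contribution of $J$ to (17) is at least

$$(1-O(\delta))\,\frac{\omega f_*(n-m)^2}{6m(2-m)}\,|J|^3.$$

*Switch cost.* Charge $4\beta M\vartheta$ to each end of each $J$, where $\vartheta=m$ if $n=1$ and $\vartheta=1-m$ otherwise. At a radius with one switch, exactly one adjacent interval has $n=1$, so the two shares add to one. At a radius with two switches, they add to at most two. The charges are thus covered by the sum in (16), apart from $O(\beta)$ at the endpoints of $\mathcal J$.

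For each $n\in\{0,1,2\}$ we have $\vartheta|n-m|\ge m(1-m)$. The arithmetic-geometric mean inequality gives

$$\frac{\omega f_*(n-m)^2|J|^3}{6m(2-m)}+4\beta M\vartheta+4\beta M\vartheta\ \ge\ \big(72\,\omega f_*M^2\chi(m)\big)^{1/3}\beta^{2/3}|J|.$$

Sum over the remaining intervals and take $\delta$ small. ∎

### Proof of Theorem 1: achievability

Fix a positive step function $\lambda$ with finitely many steps, an integer $\kappa\ge1$, and $\delta>0$. Put

$$\eta=5\sigma\sqrt{\ln S}=o(b).$$

For a scale $\varepsilon\to0$, partition $[0,\ln(1/\varepsilon)]$ into cells of length $(1+o(1))\varepsilon\lambda(r)$. Make the steps of $\lambda$ and the radii of the class boundaries endpoints of cells. On every cell, $f_*$ varies by a factor $1+o(1)$, uniformly.

*Step 1: a map without gaps.* Measure source sets by $f^{1/3}dx$ and channel sets by $\mu^{1/3}dy$. A cell $J$ determines two *lanes* $\pm u(J)$, each of measure $v=\int_Jf_*^{1/3}$. It also determines two *arcs* $x_\pm(J)$, of measures $av$ and $(2-a)v$ with $a\le1$.

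Send the short arc to the central window of measure $av$ in the positive lane. If $a=1$ and the classes differ, take the class-1 arc as the short one. Cut both lanes at the radii of the window's ends and at the radii that divide $J$ into $\kappa$ equal parts. Fill the pieces outside the window, in order of radius, with consecutive pieces of the long arc. Map every piece so as to preserve measure and the order of radii.

Beyond the last cell, use $\operatorname{sign}(x)u(\rho(x))$. Call the resulting map $g_0$, and put $Y_0=g_0(X)$.

Inside the cells, clipping is inactive, $1/|g_0'(x)|=s(x,g_0(x))$, and $s^2f\,dx=\mu\,dy$. Outside them, $|g_0'|\asymp1$ and $\Lambda(x,g_0(x))=0$. The moments of that outer part are smaller than every power of $\varepsilon$. Thus (10) and (11) give

$$\mathbb E|g_0'(X)|^{-2}=d_0+O(\varepsilon^{10}),\qquad d_0(\mathbb EY_0^2-1)=\mathbb E\Lambda(X,Y_0).$$

Within the cells, $Y_0$ has density $(1+o(1))q_0$.

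*Step 2: gaps and decoding.* At every junction between pieces on the channel line, insert a gap by pushing everything beyond it outward. At the origin, push the positive side. The gap has length $\ell_j=2(1+\delta)b$ if the two classes differ, and $\ell_j=4\eta$ otherwise.

Let $r_j$ be the junction radii and $\Delta$ the total displacement of $Y_0$. By (4), the new power $\Pi$ satisfies

$$d_0(\Pi-1)\le\mathbb E\Lambda(X,Y_0)+(2+o(1))\sum_j\ell_jM(r_j)+d_0\mathbb E\Delta^2+O(\varepsilon^{10}).$$

For each choice of $\varepsilon$ below, $\Pi\to1$. Divide the encoder by $\sqrt\Pi$. The gaps still exceed $2b$ and $2\eta$, respectively.

The receiver projects $W$ onto the nearest closed piece, inverts the encoder on it, and reports its class. The classification error is at most $2Q(b/\sigma)\le e^{-Sb^2/2}=P_e$.

If $\sigma|Z|<\eta$, the piece is correct. On pieces inside the cells, the inverse slope $1/|g_0'|$ is bounded and has derivative $O(1+|x|)$. There,

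$$|h(W)-X|\le\sigma\sqrt\Pi\,|Z|\,\big(|g_0'(X)|^{-1}+O(\sigma|Z|(1+|X|))\big).$$

On the two outer pieces the error is $O(\sigma|Z|)$. The event $\sigma|Z|\ge\eta$ has probability at most $S^{-12}$, and the error is always $O(1+|X|+|Z|)$. Consequently,

$$SD\le d_0+\mathbb E\Lambda(X,Y_0)+(2+o(1))\sum_j\ell_jM(r_j)+d_0\mathbb E\Delta^2+O(\sigma+\varepsilon^{10}).\tag{18}$$

*Step 3: evaluation.* Take $\varepsilon=b^{1/3}$. Then $\Delta\lesssim(1+\rho)b/\varepsilon$, so $\mathbb E\Delta^2=O(b^{4/3})$. The short gaps contribute $O(\eta/\varepsilon)=o(b^{2/3})$.

Rescale the cell containing a fixed $r>0$ to unit length. In the limit, all densities on it are constant and $a=\min(m_+,m_-)$. On the short arc, the change of radius under $g_0$ is uniform on a centred interval of length $1-a$. On the long arc it is, up to $O(1/\kappa)$, uniform on a centred interval of length $a(1-a)/(2-a)$. Weighted by the supplies, the second moments add to

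$$\frac{a(1-a)^2}{12}+\frac{a^2(1-a)^2}{12(2-a)}=\frac{\chi(a)}6.$$

Count the long gaps in a cell, including those at the inner ends of its lanes. For almost every $r$, this number is eventually at most $j(r)$, where $j=0$ if $m=0$, $j=2$ if $0<m<1$, and $j=4$ if $m=1$.

By (12), $\Lambda(X,Y_0)\lesssim(1+\rho)^2\varepsilon^2$. Dominated convergence in (18) therefore gives

$$\limsup\frac{SD-d_0}{b^{2/3}}\le\int_0^\infty\Big[\omega f_*\Big(\frac{\chi(a)}6+O(1/\kappa)\Big)\lambda^2+\frac{4(1+\delta)jM}{\lambda}\Big]dr.$$

Let $\kappa\to\infty$ and $\delta\to0$. Where $0<m<1$ we have $a=m$, and the infimum of the integrand over $\lambda>0$ is $(72\omega f_*M^2\chi(m))^{1/3}$. Elsewhere one of its two terms vanishes, and the infimum is zero.

Step functions approach the integral of this infimum. Indeed, minimize pointwise over $[1/k,k]$, approximate the minimizer almost everywhere by step functions with the same bounds, and let $k\to\infty$. By (10), the limit is $K$. ∎

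### Proof of Theorem 1: converse

By the achievability part and Lemma 2, it suffices to consider feasible schemes with $SD\to d_0$. For $\tau<1/2$, define the closed sets

$$F_c=\{y:\Pr\{\gamma(y+\sigma Z)\ne c\}\le\tau\}.$$

In any test between inputs $y_0$ and $y_1$, the two error probabilities add to at least $2Q(|y_0-y_1|/(2\sigma))$. Hence $F_0$ and $F_1$ are at distance at least $2b'$, where $b'=\sigma Q^{-1}(\tau)$.

Let $\bar\gamma(w)$ be the index of the nearer set. Its switches are the midpoints of the complementary intervals that join $F_0$ to $F_1$. Each is at distance at least $b'$ from both sets.

Take $\tau=S^{10}P_e$. Then $b'=(1-o(1))b$ by (2), and Markov's inequality gives $\Pr\{Y\notin F_C\}\le S^{-10}$. In particular, both sets are nonempty.

Let $B$ be the disjoint union of the intervals of half-width $b'-\eta$ around the switches. If $Y\in F_C$ and $\sigma|Z|<\eta$, then $W\notin B$ and $\bar\gamma(W)=C$. This condition fails with probability at most $2S^{-10}$. For every fixed $r_0$, (13) and Cauchy–Schwarz now give

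$$SD\ge d_0+\mathbb E\Lambda+(4-o(1))\,b\sum_{r_j\le r_0}M(r_j)-O(\sigma).\tag{19}$$

Apply (16) with $\beta=(1-o(1))b$. Since $\sigma=o(b)$, letting $K'\uparrow K$ completes the proof. ∎

### Proof of Corollary 1

Each decision interval of $\bar\gamma$ with value $c$ contains $(y-b',y+b')$ for some $y\in F_c$. The classifier $\gamma$ must take the value $c$ somewhere in this neighbourhood. Hence $\bar\gamma$ has at most $N$ switches.

We have $0<\mathbb E\Lambda\to0$. Apply (16) with $K'=K/2$ and $\beta^{2/3}=4\,\mathbb E\Lambda/K$. This yields

$$\#\{j:r_j\in\mathcal J\}\gtrsim(\mathbb E\Lambda)^{-1/2}.\tag{20}$$

So $\mathbb E\Lambda\gtrsim N^{-2}$, and at least one switch has its radius in $\mathcal J$. Its term in (19) absorbs $O(\sigma)$, and therefore $SD-d_0\ge\mathbb E\Lambda\gtrsim N^{-2}$. The two consequences follow, the second by passing to a subsequence. ∎

### Proof of Proposition 1

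If $f$ is even, use the single piece $g(x)=\operatorname{sign}(x)u(|x|)$. The estimate in Step 2 gives $SD\le d_0+O(\sigma)$, and Lemma 2 gives the matching lower bound.

Suppose that $f$ is not even. For the upper bound, use the construction with a single class, $\lambda=\kappa=1$ and $\varepsilon=\eta^{1/3}$. Then (18) gives

$$SD-d_0\lesssim\varepsilon^2+\eta/\varepsilon\asymp(\ln S/S)^{1/3}.$$

For the lower bound, take schemes with $SD\to d_0$. Introduce the auxiliary label $C=\mathbf 1\{X>0\}$, which has $K>0$, and the classifier $\gamma=\mathbf 1\{h>0\}$. For each fixed $a>0$,

$$\Pr\{\gamma(W)\ne C,\ |X|\ge a\}\le D/a^2=O(1/S).$$

In particular, the error probability of $\gamma$ tends to zero. If $h$ were monotone, $\gamma$ would have at most one switch. This contradicts (20), whose derivation uses only Lemmas 2 and 3 and so applies with $\bar\gamma=\gamma$. The claim about monotone decoders follows.

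For general $h$, define $F_c$ and $\bar\gamma$ as in the converse above, with $\tau=S^{-3/5}$. Then $b'\ge1.05\,\sigma\sqrt{\ln S}$ eventually, and

$$\Pr\{Y\notin F_C,\ |X|\ge a\}=O(S^{-2/5}).$$

As $a$ is arbitrary, $\Pr\{\bar\gamma(W)\ne C\}\to0$, so Lemma 3 applies.

Take $\mathcal J$ for $K'=K/2$ and put $r_*=\min\mathcal J$. Fix $a$ so that $|x|<a$ implies $\rho(x)<r_*/4$. Let $\beta=0.05\,\sigma\sqrt{\ln S}$, and let $B$ be the union of the intervals $(w_j-\beta,w_j+\beta)$ with $r_j\in\mathcal J$. For large $S$, the event $W\in B$ is contained in

$$\{|Z|\ge\sqrt{\ln S}\}\ \cup\ \{Y\notin F_C,\ |X|\ge a\}\ \cup\ \mathcal E,$$

where $\mathcal E=\{|X|<a,\ |Y|\ge u(r_*/2)\}$.

The first two events have probability $O(S^{-2/5})$. Since $X$ and $Z$ have sub-Gaussian tails, they contribute $O(S^{-2/5}\ln S)$ to the error term in (13).

The event $\mathcal E$ is independent of $Z$, so it contributes $O(\Pr\mathcal E)$. Given $\mathcal E$, the noise has the sign of $Y$ with probability $1/2$, and then $\Lambda\gtrsim1$. Thus $\Pr\mathcal E\lesssim\mathbb E\Lambda$.

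Apply (13) first with the empty set, to bound $\mathbb E\Lambda$, and then with $B$. Together with (16), this gives

$$\frac K2\beta^{2/3}\le\mathbb E\Lambda+4\beta\sum_{r_j\in\mathcal J}M(r_j)\lesssim(SD-d_0)_++S^{-2/5}\ln S.$$

The last term is negligible compared with $\beta^{2/3}\asymp(\ln S/S)^{1/3}$. ∎

## Appendix B

### Proof of Theorem 2

The function $m_1$ is continuous away from finitely many radii. When $K=0$, it lies in $\{0,1,2\}$ almost everywhere, so it is a step function.

*Achievability.* Use the construction of Appendix A with $\lambda=\kappa=1$ and $\varepsilon=\eta^{1/3}$. A cell whose arcs have different classes has $m_+=m_-=1$. Class 1 then fills its positive lane and class 0 its negative lane. In every other cell, both lanes have the same class.

There are therefore $\nu_i$ long gaps at radius $t_i$, and one at the origin if $m_1(0^+)=1$. At most two more occur at the end of the last cell, and they cost $o(b)$. The long gaps contribute $((1+\delta)L+o(1))b$ to (18). All other terms add to

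$$O(\varepsilon^2+\eta/\varepsilon+b^2+\sigma)=O\big((\ln S/S)^{1/3}\big)+o(b).$$

Letting $\delta\to0$ proves the upper bound in (8).

If $f$ is even, take instead $g_0(x)=\pm u(|x|)$. Use the sign of $x$ when $x$ and $-x$ have the same class. Otherwise, use $+$ for class 1 and $-$ for class 0. This map has finitely many pieces, the same long gaps at the origin and at the $t_i$, and $\Lambda(X,Y_0)=0$. Step 2 leaves a remainder $O(\eta+b^2+\sigma)=o(b)$.

*Converse.* By passing to subsequences, it suffices to consider feasible schemes with $SD\le d_0+O(b)$. Fix $r_0$ larger than every $t_i$, and define $\bar\gamma$ as in the converse of Theorem 1. By (19), the number of switches of radius at most $r_0$ is bounded, say by $N_0$.

Take any fixed interval in $(0,r_0)$ on which $m_1$ is constant, and divide it into $N_0+1$ equal parts. One part has no switch radius in its interior, so $n_1-m_1$ is a constant integer there. By (15), the integral of $f_*(n_1-m_1)$ over every part tends to zero. For large $S$, that integer is therefore zero.

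Fix a small $\delta>0$. On each side of $t_i$, within distance $\delta$, there is thus a radius at which $n_1=m_1$. Each switch changes $n_1$ by one, so at least $\nu_i$ switches have radius within $\delta$ of $t_i$.

If $m_1(0^+)=1$, there is likewise an $r<\delta$ with $\bar\gamma(u(r))\ne\bar\gamma(-u(r))$. This gives a switch of radius less than $\delta$.

Insert these switches in (19) and let $\delta\to0$ to obtain $SD\ge d_0+(L-o(1))b$.

For AD, $m_1(r)=2\cdot\mathbf 1\{r>t\}$, and (7) gives $L=8M(t)$. ∎
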